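\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Pb}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ee}{{\mathrm e}}
\newcommand{\Ent}{\mathop{\mathrm{Ent}}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}

\title{A Vector-Valued Talagrand Inequality,\\
with Deviation Bounds for Wavelet Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
By Talagrand's theorem, one convex Lipschitz function of independent bounded
random variables has Gaussian tails. We prove a version for any number of
convex functions that are jointly Lipschitz: after independent Gaussian noise
of constant variance is added, their joint law satisfies a dimension-free
{\it logarithmic Sobolev inequality}. It follows, with nothing added, that all
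polynomials in these functions obey Lata{\l}a's Gaussian upper bounds. In
particular, the Hanson--Wright inequality holds for soft-thresholded
coefficients and ReLU features of independent bounded noise. For i.i.d.\ noise,
bounded or not, the vector theorem holds exactly when the scalar one does.
For independent bounded noise, the method also gives two-sided, dimension-free
{\it deviation bounds} for the Euclidean error of soft thresholding in any
orthonormal basis and, with an extra term, in redundant systems.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Suppose that a {\it signal} $f\in\R^n$ is to be recovered from the samples
$y=f+e$, where $e=(e_1,\ldots,e_n)$ is random {\it noise}. We write $|\cdot|$
for the Euclidean norm and $\|\cdot\|$ for the operator norm. The
{\bf shrinkage algorithm} of Donoho and Johnstone \cite{DJ}, in a form that
allows redundant systems, has three steps.

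\smallskip
\noindent (Step 1) \ Compute the coefficients $\xi=Ay$, where $A$ is an
$m\times n$ matrix with $\|A\|\le1$.

\noindent (Step 2) \ Replace each $\xi_i$ by $\eta_{\lambda_i}(\xi_i)$, where
$\lambda_i\ge0$ is a fixed threshold and
$\eta_\lambda(t)=(t-\lambda)_+-(-t-\lambda)_+$ is {\it soft thresholding}.

\noindent (Step 3) \ Apply an $n\times m$ matrix $S$ with $\|S\|\le1$. The
result is the estimate $\tilde y$.

\smallskip
\noindent In classical wavelet shrinkage $A$ is orthogonal and $S=A^{-1}$. In
the translation-invariant version \cite{CD}, $A$ is a normalized stack of
shifted wavelet transforms and $S=A^{\top}$.

How far can one run of this algorithm be from its average behaviour? For
Gaussian noise the answer is immediate, because each step is Lipschitz and all
Lipschitz functions of a Gaussian vector are concentrated (see \cite{vdGW}).
For other noise, Averkamp and Houdr\'e \cite{AH} studied the expected error.
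Hong and Birget \cite{HB} brought Talagrand's isoperimetric theorem \cite{T95}
to the problem. They considered independent, centered, bounded noise and a
signal of H\"older smoothness $\alpha$. With a threshold depending on $\delta$,
they bounded the maximum and the mean of the squared errors by
$(c_1+c_2\delta)(\frac{\log n}{n})^{2\alpha/(1+2\alpha)}$, with probability at
least $1-9n^{-1-\delta}$. Bounds of this kind, including the later ones of
\cite{BLT}, control the order of the error from above. They do not locate the
error near its mean.

The obstacle is that Talagrand's theorem concerns a single convex function.
Step 2 produces many differences of convex functions of the same noise, and the
error combines them in a way that is not convex. What is needed is a theorem
about the {\it joint law} of many convex functions.

The same obstacle appears in other settings. The Hanson--Wright inequality for
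quadratic forms is known for independent subgaussian coordinates \cite{RV}, and
for vectors all of whose convex Lipschitz functions are concentrated
\cite{Ad}. Lata{\l}a's bounds for polynomials \cite{La} extend to independent
subgaussian coordinates and to laws satisfying a logarithmic Sobolev inequality
\cite{AW}. Thresholded coefficients need not satisfy any of these hypotheses
(see Subsection 3.5). The ``nonlinear Hanson--Wright inequalities'' of
\cite{LLC}, \cite{WZ}, developed for neural networks, take the input to be
Gaussian or a Lipschitz image of a Gaussian. Logarithmic Sobolev inequalities
for Gaussian convolutions of general compactly supported laws are proved in
\cite{Zi}, \cite{BGMZ}, \cite{CCN}. Their constants depend on the radius of the
support, which here can be of order $\sqrt n$.

\medskip
{\bf Assumptions:} \ Except in Theorem C, the $e_j$ are {\it independent} and
each takes its values in an {\it interval of length} $b$. They need not be
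centered or identically distributed. We call $\Phi:\R^n\to\R^m$ a
{\it convex map} if

\smallskip
\noindent $\bullet$ \ each coordinate $\Phi_i$ is a convex function, and

\noindent $\bullet$ \ $|\Phi(x)-\Phi(x')|\le|x-x'|$ for all $x,x'$.

\smallskip
\noindent A {\it convex image} of $e$ is a vector $Z=T\Phi(e)$, where $\Phi$ is
a convex map and $T$ is a matrix with $\|T\|\le1$. All dimensions are
arbitrary. The letter $G$ denotes a standard Gaussian vector independent of
everything else, and $C,c$ denote positive absolute constants.

A random vector $W$ satisfies the logarithmic Sobolev inequality LS$(K)$ if
$$\Ent g(W)^2\ \le\ K\,\E|\nabla g(W)|^2$$
for all bounded Lipschitz $g$, where $\Ent V=\E[V\ln V]-\E V\ln\E V$. For an
array $B$ with $d$ indices and a partition ${\cal J}$ of $\{1,\ldots,d\}$, let
$\|B\|_{\cal J}$ be the supremum of
$\sum_{\bf i}B_{\bf i}\prod_{I\in{\cal J}}x^{I}_{{\bf i}_I}$ over arrays $x^I$
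of Euclidean norm 1. Our main result is the following.

\medskip
\noindent {\bf Theorem A.} \ {\em Let the $e_j$ be independent, each in an
interval of length $b$, and let $Z$ be a convex image of $e$. Then
$$Z+21\,b\,G\quad\mbox{satisfies}\quad {\rm LS}(10^4\,b^2).$$
As a consequence, for every polynomial $Q$ of degree $k$ and every $p\ge2$,
\begin{equation}\label{poly}
\|Q(Z)-\E Q(Z)\|_{L^p}\ \le\ C_k\sum_{d=1}^k\ b^d\sum_{\cal J}
p^{\#{\cal J}/2}\,\|\E\nabla^dQ(Z)\|_{\cal J},
\end{equation}
where ${\cal J}$ runs over the partitions of $\{1,\ldots,d\}$ and $C_k$ depends
only on $k$.}

\medskip
For one-dimensional $Z$ this gives back Talagrand's inequality for convex
Lipschitz functions, up to constants. For $Z=bG$, inequality (\ref{poly}) can be
reversed \cite[Theorem 1.3]{AW}. So the bound has exactly the Gaussian form,
although the coordinates of $Z$ may be discrete and dependent.

\medskip
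\noindent {\bf Corollary.} \ {\em Let the noise be as in Theorem A, let
$\|A\|\le1$, and let each $\chi_i:\R\to\R$ be a difference of two convex
$\kappa$-Lipschitz functions. Put $V_i=\chi_i((Ay)_i)-\E\chi_i((Ay)_i)$. Then
for every $m\times m$ matrix $B$ and every $t\ge2$,}
$$\Pb\Big(|\langle V,BV\rangle-\E\langle V,BV\rangle|\ \le\
C\kappa^2b^2\big(\|B\|_{\rm HS}\sqrt t+\|B\|\,t\big)\Big)\ \ge\ 1-\ee^{-t}.$$

Soft thresholding, the absolute value and the ReLU function $t_+$ all have
$\kappa=1$. For such features the Corollary supplies the hypothesis on quadratic
forms under which Fan, Ma, Paquette and Wang \cite{FMPW} prove their averaged
local law for sample covariance matrices.

When most coefficients are set to zero, the Hilbert--Schmidt term is too large
to describe the error of shrinkage. The method gives a sharper bound in that
case.

\medskip
\noindent {\bf Theorem B.} \ {\em Let the noise be as in Theorem A. For every
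signal $f$, all fixed thresholds $\lambda_i\ge0$ and all $t\ge1$, soft
thresholding satisfies the following.

\smallskip
\noindent (1) If $A$ is orthogonal and $S=A^{-1}$, then
$$\Pb\Big(\big|\,|\tilde y-f|-\E|\tilde y-f|\,\big|\le80\,b\sqrt t\Big)
\ \ge\ 1-2\ee^{-t}.$$
(2) For any $A,S$ of norm at most 1, let $L=|\tilde y-f|^2$, let $s_i$ be $b$
times the length of the $i$th row of $A$, and let
$D=\sum_is_i^2\,\Pb(|\xi_i|>\lambda_i-s_i)$. Then}
$$\Pb\Big(|L-\E L|\le C\big(b\sqrt{t\,(\E L+D)}+b^2t\big)\Big)
\ \ge\ 1-4\ee^{-t}.$$

Take $t=(1+\delta)\ln n$ in (1). With probability at least $1-2n^{-1-\delta}$,
the root mean square error is within $80b\sqrt{(1+\delta)\ln n/n}$ of its mean.
This window is smaller by a power of $n$ than the error bound of \cite{HB}, and
the threshold need not depend on $\delta$. For translation-invariant shrinkage
with threshold $\lambda$, the quantity $D/b^2$ is the expected number of
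coefficients exceeding $\lambda-b$ in absolute value, averaged over the shifts.

Finally, we determine which noise laws allow Theorem A. Call a real random
variable $V$ {\it $K$-subgaussian} if $\E\,\ee^{u(V-\E V)}\le\ee^{Ku^2}$ for all
real $u$.

\medskip
\noindent {\bf Theorem C.} \ {\em Let $e_1,e_2,\ldots$ be i.i.d.\ with an
arbitrary law on $\R$. The following are equivalent.

\smallskip
\noindent (i) There is $K$ such that, for all $n$, every convex 1-Lipschitz
function of $(e_1,\ldots,e_n)$ is $K$-subgaussian.

\noindent (ii) There are $s,K'$ such that, for all $n$ and every convex image
$Z$ of $(e_1,\ldots,e_n)$, the vector $Z+sG$ satisfies {\rm LS}$(K')$.

\smallskip
\noindent In that case (\ref{poly}) holds with $\sqrt{K'}$ in place of $b$.}

\medskip
The constants are not optimized. Hard thresholding is not covered, and we do not
improve the bound of \cite{HB} on the maximum error.

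%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

By rescaling we assume from now on that $b=1$.

\subsection{Differences of convex maps}

Write $x\sim_jx'$ if $x,x'\in\R^n$ agree outside coordinate $j$ and
$|x_j-x'_j|\le1$. We say that nonnegative functions $v_1,\ldots,v_n$ are
{\it weights} for a function $F$, defined on a subset of $\R^n$, if
\begin{equation}\label{weights}
|F(x)-F(x')|\ \le\ v_j(x)+v_j(x')\qquad\mbox{whenever }x\sim_jx'.
\end{equation}
Thus a difference may be charged to either of its two endpoints. We write
$[F]\le K$ if $F$ has weights with $\sum_jv_j(x)^2\le K^2$ for all $x$. We call
$F\ge0$ {\it $K$-regular} if it has weights with $\sum_jv_j(x)^2\le K^2F(x)$ for
all $x$.

\begin{lem}\label{linear}
Let $\Phi:\R^n\to\R^m$ have convex coordinates. For each $x$ let $J(x)$ be a
matrix with $\|J(x)\|\le1$ whose $i$th row is a subgradient of $\Phi_i$ at $x$,
and let $J_j(x)$ be its $j$th column. For $a\in\R^m$, with positive and negative
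parts $a^+,a^-$, put
$$u_j(a,x)=\max\{\,|\langle a^+,J_j(x)\rangle|,\ |\langle a^-,J_j(x)\rangle|\,\}.$$
Then:

\smallskip
\noindent (U1) \ $\sum_ju_j(a,x)^2\le|a|^2$.

\smallskip
\noindent (U2) \ $|u_j(a,x)-u_j(a',x)|\le|a-a'|$.

\smallskip
\noindent (U3) \ $|\langle a,\Phi(x)-\Phi(x')\rangle|\le u_j(a,x)+u_j(a,x')$ \
whenever $x\sim_jx'$.
\end{lem}

\begin{lem}\label{regular}
(R1) \ If $F$ is $K$-regular, then $[\sqrt F\,]\le K$.

\smallskip
\noindent (R2) \ Let $\|A\|\le1$, and let each $g_i:\R\to\R$ be monotone,
1-Lipschitz and piecewise linear with at most two breakpoints. Then
$F(x)=\sum_ig_i((Ax)_i)^2$ is 8-regular.
\end{lem}

\noindent Both lemmas are elementary and are proved in the Appendix.

\subsection{Transport and logarithmic Sobolev inequalities}

A $K$-subgaussian variable $V$ satisfies
\begin{equation}\label{tail}
\Var V\le2K,\qquad \Pb\big(|V-\E V|>2\sqrt{Kt}\,\big)\le2\ee^{-t}.
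\end{equation}
For a probability density $\rho$ with respect to the underlying measure, let
$H(\rho)=\E[\rho\ln\rho]$. We use the criterion of Bobkov and G\"otze \cite{BG}:
\begin{equation}\label{bg}
|\E[\rho V]-\E V|\le2\sqrt{KH(\rho)}\ \mbox{ for all }\rho
\quad\Longrightarrow\quad V\mbox{ is $K$-subgaussian.}
\end{equation}
Recall also that $sG$ satisfies LS$(2s^2)$, and that under LS$(K)$ every
1-Lipschitz function is $\frac K4$-subgaussian (Herbst's argument; see
\cite[Chapter 5]{BLM}). We need three further results.

\begin{thm}\label{gozlan}
(Gozlan \cite{Go}) \ Let $Y_1,Y_2,\ldots$ be independent copies of a random
vector $Y$. Suppose that for every $N$, every 1-Lipschitz function of
$(Y_1,\ldots,Y_N)$ is $K$-subgaussian. If $Y'$ has density $\rho$ with respect
to the law of $Y$, then $Y'$ and $Y$ can be coupled so that
$\E|Y'-Y|^2\le4KH(\rho)$.
\end{thm}

\begin{thm}\label{aw}
(Adamczak and Wolff \cite[Theorem 1.2 and Corollary 3.5]{AW}) \ If $W$ satisfies
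{\rm LS}$(K)$, then (\ref{poly}) holds with $W$ in place of $Z$ and $\sqrt K$ in
place of $b$.
\end{thm}

\begin{thm}\label{bgl}
(Bobkov, Gentil and Ledoux \cite{BGL}, extending \cite{T96}) \ Let $Y\in\R^n$
have i.i.d.\ coordinates whose law satisfies a Poincar\'e inequality, as every
log-concave law on $\R$ does. There is $K$, depending on that law but not on
$n$, such that any $Y'$ with density $\rho$ with respect to the law of $Y$ can be
coupled with $Y$ so that
$$\E\sum_j\min\{|Y_j'-Y_j|^2,\,|Y_j'-Y_j|\}\ \le\ KH(\rho).$$
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deviation bounds for $Z$ and for $|\tilde y-f|$}

The proof of Theorem A has three parts. We show that
\begin{itemize}
\item a bound on $[F]$ makes $F(e)$ subgaussian;
\item the Gaussian average of any Lipschitz function of $Z$ satisfies such a
bound, although it need not be convex;
\item since these facts hold in all dimensions, a second Gaussian convolution
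turns them into a logarithmic Sobolev inequality.
\end{itemize}
We then apply the first part to the error of shrinkage, and extend it to
unbounded noise.

\subsection{A local form of Talagrand's theorem}

Suppose that $|F(x)-F(x')|$ were bounded, for {\it all} pairs $x,x'$, by the sum
of $v_j(x)+v_j(x')$ over the coordinates where they differ. Then the next lemma
would follow from Marton's transport inequality \cite{Ma}. We have only
(\ref{weights}), because the Gaussian densities that appear later are comparable
only at nearby points.

\begin{lem}\label{local}
Let $X_1,\ldots,X_n$ be independent, each in an interval of length 1, and let
$F:\R^n\to\R$ be Borel with $[F]\le K$. Then $F(X)$ is $24K^2$-subgaussian.
\end{lem}

\noindent {\bf Proof:} We may take $K=1$. In Steps 1--3 we work on the cube
$\{0,1\}^n$ with the uniform measure and the Hamming distance $d$. Let $x^j$ be
$x$ with bit $j$ flipped, and let $\Delta_jF(x)=F(x)-F(x^j)$.

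\smallskip
{\it Step 1: long moves.} We claim that
\begin{equation}\label{holder}
|F(x)-F(x')|\le4\sqrt{d(x,x')}.
\end{equation}
Let $\ell=d(x,x')$. Flip the $\ell$ differing bits in a uniformly random order
$j_1,\ldots,j_\ell$, obtaining a path $x=z_0,\ldots,z_\ell=x'$. Given $z_{r-1}$,
the index $j_r$ is uniform on a set of size $\ell-r+1$. Given $z_r$, it is
uniform on a set of size $r$. By Cauchy--Schwarz,
$$\E\,v_{j_r}(z_{r-1})\le(\ell-r+1)^{-1/2},\qquad \E\,v_{j_r}(z_r)\le r^{-1/2}.$$
Summing (\ref{weights}) along the path and taking expectations gives
(\ref{holder}).

\smallskip
{\it Step 2: flattening a density.} Let $\rho$ be a probability density on the
cube. For another density $\sigma$, let ${\cal W}(\rho,\sigma)$ be the least
expected Hamming distance in a coupling of the two. As in the variational scheme
of \cite{JKO}, choose $\sigma$ to minimize $H(\sigma)+{\cal W}(\rho,\sigma)$. A
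minimizer exists by compactness, and comparison with $\sigma=\rho$ gives
\begin{equation}\label{budget}
H(\sigma)+{\cal W}(\rho,\sigma)\le H(\rho).
\end{equation}
Moreover,
\begin{equation}\label{ratio}
\sigma(x)\le\ee\,\sigma(x^j)\qquad\mbox{for all }x,j.
\end{equation}
Indeed, suppose $\sigma(x)>0$ and move probability $\varepsilon$ from $x$ to
$x^j$. This increases ${\cal W}$ by at most $\varepsilon$. The derivative of $H$
at $\varepsilon=0$ is $\ln\sigma(x^j)-\ln\sigma(x)\in[-\infty,\infty)$. By
minimality this derivative is at least $-1$.

By (\ref{holder}) and Jensen's inequality,
\begin{equation}\label{first}
|\E[\rho F]-\E[\sigma F]|\le4\sqrt{{\cal W}(\rho,\sigma)}.
\end{equation}

{\it Step 3: the heat flow.} We now use the semigroup argument of \cite{OV},
\cite{EM}. Let $\sigma_t$ be the density obtained from $\sigma$ by flipping each
bit independently with probability $(1-\ee^{-t})/2$. It is an average of
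translates of $\sigma$, so it satisfies (\ref{ratio}). Also $\sigma_t\to1$ and
$\partial_t\sigma_t=-\frac12\sum_j\Delta_j\sigma_t$. Hence
$$\frac{d}{dt}\E[\sigma_tF]=-\frac14\sum_j\E[\Delta_j\sigma_t\,\Delta_jF],$$
$$I(t):=-\frac{d}{dt}H(\sigma_t)=\frac14\sum_j\E[\Delta_j\sigma_t\,\Delta_j\ln\sigma_t].$$
We have $I(t)\ge H(\sigma_t)$. This follows from the subadditivity of entropy
\cite[Chapter 4]{BLM} and the bound $\Ent V\le{\rm Cov}(V,\ln V)$, applied in
each coordinate.

Put $w_j(x)=\min\{\sigma_t(x),\sigma_t(x^j)\}$. Since $r-1\le2\ln r$ for
$1\le r\le\ee$, (\ref{ratio}) gives
$\sum_j\E[(\Delta_j\sigma_t)^2/w_j]\le8I(t)$. By (\ref{weights}),
$$\sum_j\E[w_j(\Delta_jF)^2]\ \le\
2\sum_j\E\big[\sigma_t(x)v_j(x)^2+\sigma_t(x^j)v_j(x^j)^2\big]\ \le\ 4.$$
So Cauchy--Schwarz gives $|\frac d{dt}\E[\sigma_tF]|\le\sqrt{2I(t)}$. As long as
$\sigma_t\ne1$, this is at most $\sqrt2\,I(t)/\sqrt{H(\sigma_t)}$. Integrating
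over $t$,
$$|\E[\sigma F]-\E F|\le\sqrt{8H(\sigma)}.$$
Together with (\ref{first}), (\ref{budget}) and Cauchy--Schwarz, this yields
$|\E[\rho F]-\E F|\le\sqrt{24H(\rho)}$. By (\ref{bg}), $F$ is 6-subgaussian on
the cube.

\smallskip
{\it Step 4: general laws.} Let $X^0,X^1$ be independent copies of $X$. For
$\omega\in\{0,1\}^n$, with complement $\bar\omega$, put
$X^\omega=(X_j^{\omega_j})_j$. For fixed $X^0,X^1$, the function
$\Gamma(\omega)=F(X^\omega)-F(X^{\bar\omega})$ has mean zero on the cube. It has
the weights $v_j(X^\omega)+v_j(X^{\bar\omega})$, so $[\Gamma]\le2$. For fixed
$\omega$, the pair $(X^\omega,X^{\bar\omega})$ has the law of $(X^0,X^1)$.
Therefore
$$\E\,\ee^{u(F(X)-\E F(X))}\le\E\,\ee^{u(F(X^0)-F(X^1))}
=\E\,\ee^{u\Gamma(\omega)}\le\ee^{24u^2}.\qquad\Box$$

\subsection{Application to convex maps}

Property (U3) concerns a fixed vector $a$, whereas the gradient of a nonlinear
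function of $Z$ changes with $x$. A Gaussian average removes this difficulty.
The gradient is then evaluated at the variable of integration, and only the
Gaussian density moves with $x$.

\begin{lem}\label{average}
Let $\Phi$ be a smooth convex map, let $\|T\|\le1$, and let $g$ be any
1-Lipschitz function. Then $F(x)=\E\,g(T\Phi(x)+G)$ is 1-Lipschitz and
$[F]\le2$.
\end{lem}

\noindent {\bf Proof:} The first assertion is clear. Apply Lemma \ref{linear}
with $J$ the Jacobian of $\Phi$. Let $\varphi$ be the density of $G$, and let
$a(w)=T^\top\nabla g(w)$, so that $|a(w)|\le1$ almost everywhere. Define
$V_j\ge0$ by
$$V_j(x)^2=\int u_j(a(w),x)^2\,\varphi(w-T\Phi(x))\,dw .$$
By (U1), $\sum_jV_j(x)^2\le1$.

Let $x\sim_jx'$ and $z_t=(1-t)T\Phi(x)+tT\Phi(x')$. By (U3),
\begin{align*}
|F(x')-F(x)|&=\Big|\int_0^1\!\!\int\langle a(w),\Phi(x')-\Phi(x)\rangle\,
\varphi(w-z_t)\,dw\,dt\Big|\\
&\le\int_0^1\!\!\int\big(u_j(a(w),x)+u_j(a(w),x')\big)\,\varphi(w-z_t)\,dw\,dt .
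\end{align*}
Since $|z_t-z_0|\le1$, Cauchy--Schwarz gives
\begin{align*}
\int u_j(a(w),x)\,\varphi(w-z_t)\,dw
&\le V_j(x)\Big(\int\frac{\varphi(w-z_t)^2}{\varphi(w-z_0)}\,dw\Big)^{1/2}\\
&=V_j(x)\,\ee^{|z_t-z_0|^2/2}\ \le\ 2V_j(x).
\end{align*}
Comparing with $z_1$ instead bounds the other term by $2V_j(x')$. So the
functions $2V_j$ are weights for $F$. \ \ \ $\Box$

\medskip
The next lemma uses the fact that a transport inequality implies the logarithmic
Sobolev inequality for functions with a semiconvex logarithm (\cite{GRS},
following \cite{OV}).

\begin{lem}\label{upgrade}
If $Y$ satisfies the hypothesis of Theorem \ref{gozlan} and $s^2\ge4K$, then
$Y+sG$ satisfies {\rm LS}$(2s^2+64K)$.
\end{lem}

\noindent {\bf Proof:} Let $g$ be bounded and Lipschitz. Replacing $g$ by
$\sqrt{g^2+\varepsilon}$, we may assume that it is bounded below by a positive
constant. Put $\rho(z)=\E\,g(z+sG)^2$, and normalize $g$ so that $\E\rho(Y)=1$.
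Write $H=H(\rho)$ and ${\cal E}=\E|\nabla g(Y+sG)|^2$. Conditioning on $Y$ and
using the Gaussian inequality,
$$\Ent g(Y+sG)^2\ \le\ 2s^2{\cal E}+H .$$

Let $\ell=\ln\rho$. The function $\ell(z)+|z|^2/(2s^2)$ is the logarithm of a
Laplace transform, so it is convex. Thus
$$\ell(z')-\ell(z)\le\langle\nabla\ell(z'),z'-z\rangle+|z'-z|^2/(2s^2).$$
Couple $Y'$ and $Y$ by Theorem \ref{gozlan}. We have $\E\ell(Y')=H$, and
$\E\ell(Y)\le0$ by Jensen's inequality. Since
$\nabla\rho(z)=2\,\E[(g\nabla g)(z+sG)]$, Cauchy--Schwarz gives
$\E|\nabla\ell(Y')|^2=\E[|\nabla\rho(Y)|^2/\rho(Y)]\le4{\cal E}$. Hence
$$H\ \le\ \sqrt{4{\cal E}}\sqrt{4KH}+\frac{4KH}{2s^2}\ \le\
4\sqrt{K{\cal E}H}+\frac H2,$$
and so $H\le64K{\cal E}$. \ \ \ $\Box$

\medskip
\noindent {\bf Proof of Theorem A:} Let $g$ be 1-Lipschitz, and suppose first
that $\Phi$ is smooth. Given $e$, the variable $g(Z+G)$ is
$\frac12$-subgaussian. Its conditional mean is 96-subgaussian, by Lemmas
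\ref{average} and \ref{local}. So $g(Z+G)$ is 100-subgaussian. Every convex map
is a uniform limit of smooth convex maps, by mollification, so this holds for
all $\Phi$.

Now $N$ independent copies of $Z$ form a convex image of $N$ independent copies
of $e$: take direct sums of the maps $\Phi$ and of the matrices $T$. Therefore
$Y=Z+G$ satisfies the hypothesis of Theorem \ref{gozlan} with $K=100$. Lemma
\ref{upgrade} with $s^2=440$ shows that $W=Z+21G$ satisfies LS$(7280)$.

It remains to remove the Gaussian. On polynomials of degree at most $k$, the map
$P\mapsto\E P(\cdot+21G)$ is the identity plus an operator that lowers the
degree. So it is invertible, and there is a polynomial $P$ of degree $k$ with
$Q(z)=\E P(z+21G)$. Then
$$Q(Z)=\E[P(W)\mid Z],\qquad \E\nabla^dQ(Z)=\E\nabla^dP(W).$$
By Jensen's inequality, $\|Q(Z)-\E Q(Z)\|_{L^p}\le\|P(W)-\E P(W)\|_{L^p}$.
Theorem \ref{aw} now gives (\ref{poly}). \ \ \ $\Box$

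\medskip
\noindent {\bf Proof of the Corollary:} Write $\chi_i=\chi_{i,1}-\chi_{i,2}$
with convex $\kappa$-Lipschitz terms. The $2m$ functions
$\chi_{i,r}((A(f+x))_i)/(\kappa\sqrt2)$ form a convex map. With
$T=(I,-I)/\sqrt2$ we get $V=2\kappa(Z-\E Z)$. Apply (\ref{poly}) to
$Q(z)=\langle z-\E Z,B(z-\E Z)\rangle$. Here $\E\nabla Q(Z)=0$ and
$\nabla^2Q=B+B^\top$, and the two partitions of $\{1,2\}$ give the
Hilbert--Schmidt norm and the operator norm. Markov's inequality with $p=t$
completes the proof. \ \ \ $\Box$

\subsection{Application to shrinkage}

We regard $\xi=A(f+x)$, $\tilde y$ and $L=|\tilde y-f|^2$ as functions of the
noise vector $x$.

\medskip
\noindent {\bf Proof of Theorem B:} (1) Let $\theta=Af$. By orthogonality,
$L(x)=\sum_ig_i((Ax)_i)^2$ with
$g_i(z)=\eta_{\lambda_i}(\theta_i+z)-\theta_i$. Lemma \ref{regular} gives
$[\sqrt L\,]\le8$. The result follows from Lemma \ref{local} and (\ref{tail}),
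since $2\sqrt{24\cdot64}<80$.

\smallskip
(2) We add to $L$ a term that accounts for the surviving coefficients. Let
$$\psi_i(z)=\min\{s_i,(z-\lambda_i+s_i)_+\},\qquad
\Psi(x)=\sum_i\big(\psi_i(\xi_i)^2+\psi_i(-\xi_i)^2\big).$$
Then $\E\Psi\le2D$. By (R2), $\Psi$ is a sum of two 8-regular functions, so it
is 12-regular. Define $\gamma_j\ge0$ by
$$\gamma_j(x)^2=\sum_{i:\ |\xi_i(x)|>\lambda_i}A_{ij}^2 .$$
Since $\psi_i=s_i$ on $[\lambda_i,\infty)$, we have
$\sum_j\gamma_j(x)^2\le\Psi(x)$.

Let $\Phi(x)=((\xi-\lambda)_+,(-\xi-\lambda)_+)\in\R^{2m}$. For the subgradient
of $(\pm\xi_i-\lambda_i)_+$ take $\pm$ the $i$th row of $A$ if
$\pm\xi_i>\lambda_i$, and $0$ otherwise. Each row of $A$ is used at most once,
so Lemma \ref{linear} applies. Put $r(x)=S^\top(\tilde y(x)-f)$ and
$a(x)=(r(x),-r(x))$. Then $|a(x)|^2\le2L(x)$, and
$$L(x)-L(x')=\langle a(x)+a(x'),\,\Phi(x)-\Phi(x')\rangle .$$
For $x\sim_jx'$, (U3) and (U2) give
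$$|L(x)-L(x')|\le2u_j(a(x),x)+2u_j(a(x'),x')+2|a(x)-a(x')|.$$
The $i$th thresholded coefficient changes by at most $|A_{ij}|$. It does not
change at all unless $|\xi_i|>\lambda_i$ at $x$ or at $x'$. Hence
$|a(x)-a(x')|\le\sqrt2\,(\gamma_j(x)+\gamma_j(x'))$.

So the functions $2u_j(a(x),x)+2\sqrt2\,\gamma_j(x)$ are weights for $L$. By
(U1) their Euclidean norm is at most
$2\sqrt2(\sqrt L+\sqrt\Psi)\le4\sqrt{L+\Psi}$. Adding the weights of $\Psi$
shows that $L+\Psi$ is 16-regular.

Let $R$ be either $\sqrt{L+\Psi}$ or $\sqrt\Psi$. By (R1) and Lemma \ref{local},
$R$ is $C$-subgaussian. By (\ref{tail}), with probability at least
$1-2\ee^{-t}$,
$$|R^2-\E R^2|\le2\,|R-\E R|\,\E R+|R-\E R|^2+\Var R
\le C\big(\sqrt{t\,\E R^2}+t\big).$$
In both cases $\E R^2\le\E L+2D$. Since $L=(L+\Psi)-\Psi$, the theorem follows.
\ \ \ $\Box$

\subsection{Unbounded noise}

Let $\zeta$ have density $\frac12\ee^{-|z|}$, and let $U:\R\to\R$ be a
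nondecreasing function such that $U(\zeta)$ has the law of $e_1$. The next
condition on $U$ is the one in \cite{GRSST}. A short proof of the direction we
need is given in the Appendix.

\begin{lem}\label{quantile}
Condition (i) of Theorem C implies $|U(z)-U(z')|^2\le96K(1+|z-z'|)$ for all
$z,z'$.
\end{lem}

\noindent {\bf Proof of Theorem C:} Assume (ii), and let $Z$ be a real convex
1-Lipschitz function of the noise. By Herbst's argument $Z+sG$ is
$\frac{K'}4$-subgaussian. By Jensen's inequality so is $Z$, which proves (i).

Assume (i). By Lemma \ref{quantile} we may rescale the noise so that
\begin{equation}\label{U}
|U(z)-U(z')|^2\le(1+|z-z'|)/3 .
\end{equation}
The proof of Theorem A used boundedness only to show that $F(e)$ is subgaussian,
with a constant independent of the dimensions, for the functions $F$ of Lemma
\ref{average}. So it suffices to prove that $F(e)$ is $C$-subgaussian whenever
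$F:\R^n\to\R$ is 1-Lipschitz and $[F]\le2$.

Write $e_j=U(\zeta_j)$ and $Y_j=\zeta_j+\beta_j$. Here all the $\zeta_j,\beta_j$
are independent, and $\beta_j$ has density $k(z)=\cos^2(\pi z/2)$ on $[-1,1]$.
The law of $Y_j$ is log-concave, being a convolution of log-concave laws. Given
$Y=w$, the $\zeta_j$ are independent, with densities proportional to
$k(w_j-z)\ee^{-|z|}$. By (\ref{U}), each $e_j$ then lies in an interval of
length 1. So by Lemma \ref{local}, $F(e)$ is conditionally 96-subgaussian, with
conditional variance at most 192. It remains to show that $M(Y)$ is
$C$-subgaussian, where $M(w)=\E[F(e)\mid Y=w]$.

We bound the changes of $M$ in two ways. First, $k$ is continuously
differentiable on $\R$, and differentiation under the integral gives
$$\partial_jM(w)={\rm Cov}\big(F(e),\,\ell_j\mid Y=w\big),\qquad
\ell_j=(k'/k)(w_j-\zeta_j).$$
The $\ell_j$ are conditionally independent. Since $\ee^{-|z|}$ varies by a
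factor of at most $\ee^2$ on an interval of length 2, their conditional
variances are at most $\ee^2\int k'^2/k=\ee^2\pi^2$. Cauchy--Schwarz, applied to
$\sum_jc_j\ell_j$ for a unit vector $(c_j)$, gives
$|\nabla M|\le\ee\pi\sqrt{192}$.

Second, suppose that for each $j$ either $w_j=w'_j$ or $|w_j-w'_j|\ge1$. Couple
the two conditional laws so that they agree in the coordinates of the first
kind. In the others, (\ref{U}) gives
$|e_j-e_j'|^2\le(3+|w_j-w_j'|)/3\le2|w_j-w'_j|$. As $F$ is 1-Lipschitz,
$|M(w)-M(w')|^2\le2\sum_j|w_j-w'_j|$.

For general $w,w'$, change first the coordinates that differ by less than 1, and
then the others. The two bounds give
$$|M(w)-M(w')|^2\le C\sum_j\min\{|w_j-w'_j|^2,\,|w_j-w'_j|\}.$$
By Theorem \ref{bgl} and (\ref{bg}), $M(Y)$ is $C$-subgaussian. This proves
(ii). Inequality (\ref{poly}) follows from (ii) as in the proof of Theorem A.
\ \ \ $\Box$

\subsection{Two examples}

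Let $q$ be a large even integer, let $n=q^2$ and $f=0$, and let the $e_j$ be
independent fair bits. Index the rows of $A$ by
$\omega\in\{1,\ldots,q\}^n$, so that $m=q^n$, and put
$$A_{\omega j}=h\,\big({\bf 1}\{\omega_j=1\}-1/q\big),\qquad
h^{-2}=\frac mq\Big(1-\frac1q\Big).$$
Then $A^\top A=I$ and $mh^2\ge q$. With $N=\sum_je_j$ we have
$(Ae)_\omega=h(B_\omega-N/q)$, where $B_\omega$ is an integer. For fixed $e$ and
uniform $\omega$, it is binomial with parameters $N$ and $1/q$. Let $\tau$ be
the distance from $N/q$ to the nearest integer. By the central limit theorem,
the events
$$\Omega_0=\{\tau\ge\tfrac14\},\qquad
\Omega_1=\{\tfrac1{16}\le\tau\le\tfrac3{16},\ |N-n/2|\le q\}$$
both have probability at least $c$.

\smallskip
\noindent $\bullet$ \ {\it Arbitrary Lipschitz rules cannot be allowed in
Step 2.} Let $\chi(z)$ be the distance from $z$ to $h{\mathbb Z}$. Every
coordinate of $\chi(Ae)$ equals $h\tau$. The component of $\chi(Ae)$ along the
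constant unit vector is therefore $\sqrt m\,h\tau$, whose standard deviation is
at least $c\,n^{1/4}$. So (\ref{poly}) fails for this vector already in degree 1.

\smallskip
\noindent $\bullet$ \ {\it Convex Lipschitz functions of soft-thresholded
coefficients need not be concentrated.} Let
$\chi=\eta_0-2\eta_{h/8}+\eta_{h/4}$. It vanishes for $|z|\ge h/4$, and
$|\chi(z)|\ge h/16$ for $h/16\le|z|\le3h/16$. On $\Omega_0$ we have
$\chi(Ae)=0$. On $\Omega_1$, Stirling's formula shows that $B_\omega$ is the
integer nearest to $N/q$ for a fraction at least $c/\sqrt q$ of the rows. Hence
$|\chi(Ae)|^2\ge c\sqrt q$ there.

Now $\chi(Ae)/\sqrt{18}$ is an output of the shrinkage algorithm. Stack three
copies of $A/\sqrt3$, use the thresholds $0,h/8,h/4$ divided by $\sqrt3$, and
take $S=(I,-2I,I)/\sqrt6$. (Adjoin unused samples so that the input also has
dimension $m$.) Thus $|\tilde y|$ is a convex 1-Lipschitz function of the
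thresholded coefficients whose variance tends to infinity. So the Corollary
cannot be obtained by applying \cite{Ad} to these coefficients. Also $L=0$ with
probability at least $c$, while $\E L\to\infty$. So for general $A$ and $S$ the
term $D$ cannot be deleted from Theorem B(2).

%%%%%%%%%%%%%%%%%%%%%%%%%
\bigskip\bigskip
\noindent {\large\bf Appendix}

\bigskip
\noindent {\bf Proof of Lemma \ref{linear}}

\medskip
\noindent For (U1),
$$\sum_ju_j(a,x)^2\le|J(x)^\top a^+|^2+|J(x)^\top a^-|^2\le|a^+|^2+|a^-|^2=|a|^2.$$
Property (U2) holds because $|J_j(x)|\le1$ and the maps $a\mapsto a^\pm$ are
1-Lipschitz. For (U3) let $\delta=x_j-x'_j$. By convexity, in every coordinate,
$$\delta J_j(x')\le\Phi(x)-\Phi(x')\le\delta J_j(x).$$
Therefore
$$\langle a,\Phi(x)-\Phi(x')\rangle\le
\delta\langle a^+,J_j(x)\rangle-\delta\langle a^-,J_j(x')\rangle
\le u_j(a,x)+u_j(a,x').$$
Exchanging $x$ and $x'$ gives the bound for the opposite sign. \ \ \ $\Box$

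\bigskip
\noindent {\bf Proof of Lemma \ref{regular}}

\medskip
\noindent For (R1), divide (\ref{weights}) by $\sqrt{F(x)}+\sqrt{F(x')}$. This
shows that the functions $v_j/\sqrt F$ are weights for $\sqrt F$. (Where $F=0$ we
have $v_j=0$, and we read the quotient as 0.)

For (R2), fix $g=g_i$. Since $g$ is monotone, each breakpoint $z_0$ is the
endpoint of a closed half-line on which $|g|\ge|g(z_0)|$. Take the function equal
to $2|g(z_0)|\,|z-z_0|$ on that half-line and to 0 elsewhere. Let $Q_i$ be the
sum of these functions over the breakpoints. Then $Q_i$ is convex, and its right
derivative satisfies $|Q_i'|\le4|g|$.

The function $g^2$ is convex between breakpoints, and its derivative jumps by at
most $2|g(z_0)|$ in absolute value at $z_0$. So $P_i=g^2+Q_i$ is convex, with
$|P_i'|\le6|g|$.

Thus $F$ is the difference of the convex functions $\sum_iP_i((Ax)_i)$ and
$\sum_iQ_i((Ax)_i)$. Since $\|A\|\le1$, these have subgradients $p(x)$ and
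$q(x)$ with $|p|^2\le36F$ and $|q|^2\le16F$. For $x\sim_jx'$ we get
$F(x)-F(x')\le|p_j(x)|+|q_j(x')|$, and likewise with $x$ and $x'$ exchanged. So
the functions $\max\{|p_j|,|q_j|\}$ are weights for $F$, and their squares sum
to at most $52F$. \ \ \ $\Box$

\bigskip
\noindent {\bf Proof of Lemma \ref{quantile}}

\medskip
\noindent Let $0\le z<z'$ and $n=\lceil\ee^z\rceil\le2\ee^z$. Let $M,M'$ be
independent copies of $\max_{j\le n}U(\zeta_j)$. Then
$$\Pb(M\le U(z))\ge(1-\tfrac12\ee^{-z})^n\ge\tfrac14,$$
$$\Pb(M'\ge U(z'))\ge1-\exp(-\tfrac12\ee^{z-z'})\ge\tfrac14\ee^{z-z'}.$$
The maximum is convex and 1-Lipschitz, so $M'-M$ is centered and
$2K$-subgaussian. Hence
$$\tfrac1{16}\ee^{z-z'}\le\Pb\big(M'-M\ge U(z')-U(z)\big)
\le\exp\Big(-\frac{(U(z')-U(z))^2}{8K}\Big).$$
This gives $(U(z')-U(z))^2\le8K(3+z'-z)$. Using the minimum instead gives the
same bound for $z<z'\le0$. For $z<0<z'$, splitting at 0 gives the bound
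$16K(6+z'-z)$. \ \ \ $\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{Ad} R. Adamczak, A note on the Hanson--Wright inequality for random
vectors with dependencies, {\it Electron. Commun. Probab.} 20 (2015).

\bibitem{AW} R. Adamczak, P. Wolff, Concentration inequalities for non-Lipschitz
functions with bounded derivatives of higher order, {\it Probab. Theory Related
Fields} 162 (2015); arXiv:1304.1826.

\bibitem{AH} R. Averkamp, C. Houdr\'e, Wavelet thresholding for nonnecessarily
Gaussian noise: functionality, {\it Ann. Statist.} 33 (2005).

\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt, Functional
inequalities for Gaussian convolutions of compactly supported measures: explicit
bounds and dimension dependence, {\it Bernoulli} 24 (2018).

\bibitem{BLT} P. Bellec, G. Lecu\'e, A. Tsybakov, Slope meets Lasso: improved
oracle bounds and optimality, {\it Ann. Statist.} 46 (2018).

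\bibitem{BGL} S. Bobkov, I. Gentil, M. Ledoux, Hypercontractivity of
Hamilton--Jacobi equations, {\it J. Math. Pures Appl.} 80 (2001).

\bibitem{BG} S. Bobkov, F. G\"otze, Exponential integrability and transportation
cost related to logarithmic Sobolev inequalities, {\it J. Funct. Anal.} 163
(1999).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, {\it Concentration
Inequalities}, Oxford University Press (2013).

\bibitem{CCN} H.-B. Chen, S. Chewi, J. Niles-Weed, Dimension-free log-Sobolev
inequalities for mixture distributions, {\it J. Funct. Anal.} 281 (2021).

\bibitem{CD} R. Coifman, D. Donoho, Translation-invariant de-noising, in
{\it Wavelets and Statistics}, Springer (1995).

\bibitem{DJ} D. Donoho, I. Johnstone, Ideal spatial adaptation by wavelet
shrinkage, {\it Biometrika} 81 (1994).

\bibitem{EM} M. Erbar, J. Maas, Ricci curvature of finite Markov chains via
convexity of the entropy, {\it Arch. Ration. Mech. Anal.} 206 (2012).

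\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette, Z. Wang, Anisotropic local law for
non-separable sample covariance matrices, arXiv:2602.17960 (2026).

\bibitem{vdGW} S. van de Geer, M. Wainwright, On concentration for (regularized)
empirical risk minimization, {\it Sankhy\=a A} 79 (2017).

\bibitem{Go} N. Gozlan, A characterization of dimension free concentration in
terms of transportation inequalities, {\it Ann. Probab.} 37 (2009).

\bibitem{GRS} N. Gozlan, C. Roberto, P.-M. Samson, A new characterization of
Talagrand's transport-entropy inequalities and applications, {\it Ann. Probab.}
39 (2011).

\bibitem{GRSST} N. Gozlan, C. Roberto, P.-M. Samson, Y. Shu, P. Tetali,
Characterization of a class of weak transport-entropy inequalities on the line,
{\it Ann. Inst. H. Poincar\'e Probab. Statist.} 54 (2018).

\bibitem{HB} D. Hong, J.-C. Birget, Deviation bounds for wavelet shrinkage,
arXiv preprint (May 2001).

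\bibitem{JKO} R. Jordan, D. Kinderlehrer, F. Otto, The variational formulation
of the Fokker--Planck equation, {\it SIAM J. Math. Anal.} 29 (1998).

\bibitem{La} R. Lata{\l}a, Estimates of moments and tails of Gaussian chaoses,
{\it Ann. Probab.} 34 (2006).

\bibitem{LLC} C. Louart, Z. Liao, R. Couillet, A random matrix approach to
neural networks, {\it Ann. Appl. Probab.} 28 (2018).

\bibitem{Ma} K. Marton, A measure concentration inequality for contracting
Markov chains, {\it Geom. Funct. Anal.} 6 (1996).

\bibitem{OV} F. Otto, C. Villani, Generalization of an inequality by Talagrand
and links with the logarithmic Sobolev inequality, {\it J. Funct. Anal.} 173
(2000).

\bibitem{RV} M. Rudelson, R. Vershynin, Hanson--Wright inequality and
sub-gaussian concentration, {\it Electron. Commun. Probab.} 18 (2013).

\bibitem{T95} M. Talagrand, Concentration of measure and isoperimetric
inequalities in product spaces, {\it Publ. Math. IH\'ES} 81 (1995).

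\bibitem{T96} M. Talagrand, Transportation cost for Gaussian and other product
measures, {\it Geom. Funct. Anal.} 6 (1996).

\bibitem{WZ} Z. Wang, Y. Zhu, Deformed semicircle law and concentration of
nonlinear random matrices for ultra-wide neural networks, {\it Ann. Appl.
Probab.} 34 (2024).

\bibitem{Zi} D. Zimmermann, Logarithmic Sobolev inequalities for mollified
compactly supported measures, {\it J. Funct. Anal.} 265 (2013).

\end{thebibliography}

\end{document}
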